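# Lower Bounds for Bootstrap Tuning of the Context Algorithm under Zero-One Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann (2000) chooses the cut-off of the context algorithm by minimizing a risk computed under a pilot variable length Markov chain, and leaves the theory of this choice open. We prove two lower bounds for the resulting predictor. They concern binary data, zero-one loss and pilot cut-offs with $8\log n\le K_0=n^{o(1)}$.

First, for every fixed chain of finite order whose transition probabilities avoid $0$, $1/2$ and $1$, the excess risk is at least $\exp(-CK_0)$. This is a power of $n$ for the usual logarithmic pilot, whereas the best cut-off has exponentially small excess risk.

Second, we construct chains of order $O(\log n)$ for which the pilot finds exactly the true tree and the best cut-off has excess risk below $\exp(-n^{0.9})$, but the tuned predictor has excess risk at least $cK_0^{-1/2}$. If only cut-offs of at least $K_0$ are searched, this is the exact worst-case order over a class containing the examples. For a logarithmic pilot it is $(\log n)^{-1/2}$, the same as without tuning.

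*Key words and phrases.* Bootstrap, context tree, cut-off, final prediction error, lower bound, pilot estimate, Poisson approximation, zero-one loss.

*Short title:* Limits of bootstrap tuning

## 1 Introduction

The context algorithm of Rissanen (1983) fits a variable length Markov chain (VLMC) by pruning a large tree. The amount of pruning is governed by a cut-off $K$. Bühlmann (2000) proposed adapting $K$ to the loss of interest. One fits a pilot chain with an initial cut-off $K_0$, computes the risk of every cut-off as if the pilot were true, and takes a minimizer $\hat K$.

His Theorems 4.1–4.3 justify such bootstrap risks for a fixed candidate tree. A theory for $\hat K$ itself is posed as an open question in his section 4.1. For prediction with zero-one loss, that question contains two problems.

**Problem 1.** For a fixed chain and a fixed tree, the estimation part of the risk is $O(\exp(-cn/\log n))$, by Theorem 3.2 in Bühlmann (2000). Does a comparable bound hold for the tuned predictor?

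**Problem 2.** Suppose that the chain grows with the sample size, but the pilot still identifies its tree. Is $\hat K$ then nearly as good as the best cut-off?

We answer both in the negative, for binary data and $8\log n\le K_0=n^{o(1)}$. The lower end of this range is the binary case of the threshold $(2|\mathcal X|+4)\log n$ in Bühlmann's theorems.

For Problem 1, the failure occurs at every finite-order chain whose transition probabilities avoid $0$, $1/2$ and $1$, including a biased coin. With probability at least $\exp(-CK_0)$ the pilot contains spurious contexts, and the bootstrap then selects a cut-off which preserves one of them.

For Problem 2, the pilot need not contain any spurious context. It is enough that many genuine contexts have transition probabilities slightly above $1/2$. Sampling noise moves some estimates below $1/2$, and the bootstrap rewards a tree for reproducing these accidents. With a logarithmic pilot this costs $c(\log n)^{-1/2}$, although the optimal predictor is constant. The main difficulty in the proof is that the resampling law is a random chain with $n^{1-o(1)}$ states. Another is that $\hat K$ may be small enough for the algorithm to grow far beyond the true tree.

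Later work on context trees addresses different questions. Bühlmann and Wyner (1999) treat consistency and resampling for chains of growing dimension, and Garivier and Leonardi (2011) bound the probabilities of over- and underestimation. Both take the cut-off as given. Garivier and Lerasle (2011) prove Kullback-Leibler oracle inequalities for penalized likelihood. Belloni and Oliveira (2018) use a martingale bootstrap to calibrate confidence radii for another pruning rule. Bühlmann's tuning rule is implemented in software (Hernández and Duarte, 2020), but we know of no published risk bound for it.

Related effects are known in other models. The pilot matters in bootstrap bandwidth selection, cf. Hall et al. (1992). Efron (2004) and Tibshirani and Rosset (2019) discuss which fitted model to resample from when estimating prediction error. Leeb and Pötscher (2006) show that post-selection distributions cannot be estimated uniformly by any method. Our second bound is specific to the method: a hold-out choice has a polynomial rate on the same chains.

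Section 2 defines the procedure. Sections 3 and 4 treat Problems 1 and 2, section 5 draws conclusions, and section 6 contains the proofs.

## 2 Variable length Markov chains

The alphabet is $\{0,1\}$. Words are written in time order, with the most recent symbol on the right. A word *extends* $w$ if it has $w$ as a suffix. The words $0w$ and $1w$ are *siblings* with *parent* $w$. For a stationary law $P$, we write $P(w)$ for the probability of $w$, and $P(x|w)=P(wx)/P(w)$.

A *tree* is a finite set $T$ of words, called *leaves*, such that every infinite past has exactly one suffix in $T$. Proper suffixes of leaves are *internal nodes*. The tree *carries* $P$ if $P(1|\text{past})$ depends only on the leaf of the past. Then $P$ is a VLMC, and its *context tree* is the smallest tree that carries it.

### 2.1 The context algorithm

The data are $X_1,\dots,X_n$. As in Garivier and Leonardi (2011), earlier symbols are available for forming contexts. Put

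$$N(w,x)=\#\{1\le t\le n:\ X_{t-|w|}^{t-1}=w,\ X_t=x\},\qquad N(w)=N(w,0)+N(w,1),$$

and $\hat p(w)=N(w,1)/N(w)$. With $d$ the Kullback-Leibler divergence between Bernoulli laws, the pruning statistic is

$$\Delta(uw)=N(uw)\,d\big(\hat p(uw),\hat p(w)\big),\qquad u\in\{0,1\}.$$

**Definition 2.1** *A word is kept at cut-off $K$ if it is empty, or if it has an extension $v$, possibly itself, with $N(v)\ge2$ and $\Delta(v)\ge K$. The fitted chain assigns to a past the transition probability $\hat p(w)$, where $w$ is its longest kept suffix.*

This is the outcome of Steps 1–4 in Bühlmann (2000, section 2.1). The predictor $\hat f_K$ equals $1$ or $0$ according as the fitted probability is above or below $1/2$. Ties are resolved by a fair coin, which we express by $\hat f_K=1/2$.

### 2.2 Risk and the bootstrap cut-off

Let $f_P$ be an optimal predictor under $P$. The excess loss of a predictor $f$, evaluated on an independent past $Y$, and the excess risk of a cut-off are

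$$\mathcal E_P(f)=\mathbb E_Y\big[\,|2P(1|Y)-1|\;|f(Y)-f_P(Y)|\,\big],\qquad r_P(K)=\mathbb E_P[\mathcal E_P(\hat f_K)].$$

Thus $r_P(K)$ is Bühlmann's overall risk $R'(K)$ minus the risk of $f_P$.

Let $P^*$ be the chain fitted at $K_0$. The bootstrap criterion $\mathrm{FPE}^*(K)$ differs from $r_{P^*}(K)$ by a term not involving $K$. We therefore take any measurable choice

$$\hat K\in\operatorname*{argmin}_{K\ge K_{\min}}r_{P^*}(K).$$

The minimum is attained because $\Delta$ has finitely many possible values. If $P^*$ has a zero transition probability, $\hat K\ge K_{\min}$ may be defined arbitrarily. The original proposal has $K_{\min}=0$. We assume throughout:

**(K)** The deterministic sequences $K_{\min}$ and $K_0$ satisfy $0\le K_{\min}\le K_0$ and $8\log n\le K_0=n^{o(1)}$.

We bound both $\mathcal E_P(\hat f_{\hat K})$, the loss of the predictor actually used, and $r_P(\hat K)$, which corresponds to the quantity in Bühlmann's simulation tables.

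## 3 Tuning for a fixed chain

**Theorem 3.1** *Let $P$ be a binary VLMC with no transition probability in $\{0,1/2,1\}$, and assume (K). There are $c,C>0$, depending only on $P$, such that for all large $n$:*

*(i) $r_P(K)\le5n^3e^{-K/2}$ whenever $8\log n\le K\le cn$;*

*(ii) $\mathbb E_P[\mathcal E_P(\hat f_{\hat K})]\ge e^{-CK_0}$ and $\mathbb E_P[r_P(\hat K)]\ge e^{-CK_0}$.*

The condition on $P$ amounts to Bühlmann's assumptions (A) and (B) for the true tree.

**Remark 3.1.** By (i), the best cut-off has exponentially small excess risk. The cut-off $n/\log n$, which needs no knowledge of $P$, eventually achieves $\exp(-n/(3\log n))$. By (ii), tuning from a pilot with $K_0=O(\log n)$ cannot beat a fixed power of $n$. The untuned pilot already attains a power of $n$, again by (i).

## 4 Tuning for chains of growing dimension

Let $\mathcal U_n$ consist of the binary chains of order at most $\lceil2\log_2n\rceil$ whose transition probabilities lie in $[0.499,0.501]$. Let $\mathcal C_n$ consist of those $P\in\mathcal U_n$ for which

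$$P(1|\text{past})\ge\tfrac12\ \text{ for every past},\qquad \tfrac13\le \frac{P(uw)}{P(w)}\le\tfrac23\ \text{ for all symbols }u\text{ and words }w.$$

On $\mathcal C_n$ it is optimal always to predict $1$. A tuning rule only has to recognize that the tree should be pruned away.

**Theorem 4.1** *Let $8\log n\le H=H_n=n^{o(1)}$. There are an absolute constant $c>0$ and, for large $n$, chains $P_n\in\mathcal C_n$ such that the following hold whenever (K) holds and $K_0\le H$.*

*(i) $\inf_Kr_{P_n}(K)\le r_{P_n}(n)\le\exp(-n^{0.9})$.*

*(ii) With probability tending to one, the words kept at $K_0$ are exactly the leaves and internal nodes of the context tree of $P_n$, and every transition probability of $P^*$ is within $(\log n/H)^{1/2}$ of its true value.*

*(iii) With probability tending to one,*

$$\mathcal E_{P_n}(\hat f_{\hat K})\ge cH^{-1/2}\qquad\text{and}\qquad r_{P_n}(\hat K)\ge cH^{-1/2}.$$

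*The same holds simultaneously for all cut-offs whose bootstrap risk exceeds the minimum by at most $cH^{-1/2}$.*

Taking $H=K_0$ gives the bound $cK_0^{-1/2}$. Taking $H=\log^2n$ and $K_0=O(\log n)$ gives a pilot that is also uniformly consistent, and the loss is still at least $c/\log n$. The last sentence of (iii) shows that the conclusion survives a sufficiently accurate Monte Carlo approximation of the criterion.

The next result shows that even an adversary who picks $K\ge H$ after seeing the data cannot produce a larger order.

**Theorem 4.2** *Let $8\log n\le H=n^{o(1)}$. For an absolute constant $C$, all large $n$ and all $P\in\mathcal C_n$,*

$$\mathbb E_P\Big[\sup_{K\ge H}\mathcal E_P(\hat f_K)\Big]\le CH^{-1/2},\qquad r_P(n)\le n^{-0.49}.$$

**Corollary 4.1** *Assume (K), $K_{\min}\ge8\log n$ and $K_0=O(K_{\min})$. Then*

$$\sup_{P\in\mathcal C_n}\mathbb E_P[\mathcal E_P(\hat f_{\hat K})]\ \asymp\ \sup_{P\in\mathcal C_n}r_P(K_0)\ \asymp\ K_0^{-1/2}.$$

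**Remark 4.1.** The following informal calculation explains Theorem 4.1. Consider a leaf with $m$ visits and $2P(1|s)-1=a/\sqrt m$, where $a>0$. Using its own majority instead of the constant predictor loses about $a\Phi(-a)/\sqrt m$ per visit. The bootstrap instead reports an average gain of about $\psi(a)/\sqrt m$, where

$$\psi(a)=\mathbb E[(Z-a)\Phi(Z-a)],\qquad Z\sim\mathcal N(0,1),\qquad \psi(0)=\frac1{2\sqrt\pi}. \tag{4.1}$$

For small $a$ the reported effect has the wrong sign, and averaging over many leaves makes the wrong decision nearly certain.

**Remark 4.2.** The data do contain the information needed for tuning. Fit all $\hat f_K$ on the first half of the sample, and choose one with the fewest errors on the last quarter. Uniformly on $\mathcal U_n$, its expected excess loss is at most that of the best cut-off for the half sample, plus $O(n^{-0.49})$. This is a standard hold-out argument, cf. Garnier et al. (2023), and is verified at the end of section 6.

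## 5 Conclusions

For binary zero-one prediction under (K), the validity of the bootstrap for fixed trees does not extend to near-optimality of the selected cut-off in terms of excess risk. The pilot cut-off limits the rate, to $\exp(-CK_0)$ for a fixed chain and to $K_0^{-1/2}$ over $\mathcal C_n$. The second limit persists when the pilot has the correct tree.

These are statements about rates. The constants are far from optimized and say nothing about small samples. We have not treated quadratic or Kullback-Leibler loss, pilots with polynomially large cut-offs, or the bounded pilot cut-offs used in Bühlmann's simulations.

## 6 Proofs

Throughout, $n$ is large. We use Pinsker's inequality $d(x,y)\ge2(x-y)^2$. Since $\Delta(uw)\le N(uw)\log(N(w)/N(uw))\le N(w)/e$,

$$\text{if a proper extension of }w\text{ is kept at }K,\text{ then }N(w)\ge eK. \tag{6.1}$$

Since $\hat p(w)$ is a weighted mean of $\hat p(0w)$ and $\hat p(1w)$,

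$$\Delta(0w)\ge2N(0w)\Big(\frac{N(1w)}{N(w)}\Big)^2\big(\hat p(0w)-\hat p(1w)\big)^2. \tag{6.2}$$

Part (ii) of the first lemma is a form of the usual overestimation bound, cf. Garivier and Leonardi (2011).

**Lemma 6.1** *Let the sample come from a chain $R$ carried by a tree $T$ of depth at most $n$. Suppose that both symbols always have conditional probability at most $\bar q<1$.*

*(i) The $\ell$ symbols preceding two given distinct times coincide with probability at most $\bar q^{\ell}$. Hence some word of length $\ell$ has $N\ge2$ with probability at most $n^2\bar q^\ell$.*

*(ii) Let $G(K)$ be the event that no proper extension of a leaf is kept at $K$, and that $N(s)(\hat p(s)-R(1|s))^2\le K/4$ for all visited leaves $s$. Then $\mathbb P[G(K)^c]\le4n^3e^{-K/2}+n^2\bar q^n$.*

*(iii) Suppose that $G(K)$ holds, every leaf has $N\ge2$, and every pair of sibling leaves has a member with $\Delta\ge K$. Then $T$ carries the chain fitted at $K$, and its transition probability at a leaf $s$ is within $2\sqrt{K/N(s)}$ of $R(1|s)$.*

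*Proof.* (i) Each symbol of the later string must equal a symbol that has already been generated.

(ii) Fix $1\le t\le n$ and $0\le j\le n$. Condition on the past before $t$, and suppose that $v=X_{t-j}^{t-1}$ extends a leaf. From time $t$ on, the symbols following successive occurrences of $v$ are independent Bernoulli variables with mean $R(1|v)$. If $\bar X_i$ is the mean of the first $i$ of them, Chernoff's bound gives

$$\mathbb P[i\,d(\bar X_i,R(1|v))\ge K/2]\le2e^{-K/2}.$$

Sum over $t$, $j$ and $i\le n$, and apply the result at the first occurrence of each word. Outside probability $4n^3e^{-K/2}$, we obtain $N(v)d(\hat p(v),R(1|v))<K/2$ for all visited extensions $v$ of leaves with $|v|\le n$. This gives the bound at the leaves. Moreover, if $w$ extends a leaf and $|w|<n$, then

$$\Delta(0w)+\Delta(1w)\le\sum_uN(uw)\,d(\hat p(uw),R(1|w))<K.$$

Longer words are excluded by (i).

(iii) Every internal node is a suffix of a pair of sibling leaves, so it is kept. The fitted value at $s$ is therefore $\hat p(s)$, or else the value at its parent. In the second case $\Delta(s)<K$, and Pinsker's inequality completes the proof. □

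We say that $R$ *forgets in time $B$* if, for every past $(X_t)_{t\le0}$, the conditional law of $(X_t)_{t\ge B/2}$ is within $n^{-10}$ of its stationary law in total variation.

**Lemma 6.2** *Let $R$ be as in Lemma 6.1 and forget in time $B$. For $|w|\le B/2$, put $\mu=nR(w)$ and $\kappa=\min\{B,(1-\bar q)^{-1}+B\bar q^{|w|}\}$. Then, for $M\ge\mu$ and $0<\varepsilon\le1$,*

$$\mathbb P[|N(w)-\mu|\ge\varepsilon M]\le6\exp\big(-\varepsilon^2M/(16\kappa)\big).$$

*If $\mu\ge\kappa$, then $\mathbb E|N(w)-\mu|\le C\sqrt{\kappa\mu}$ with $C$ absolute. The same bounds hold for $N(v,x)$, with $w=vx$.*

*Proof.* Let $I_t$ indicate that $w$ precedes time $t$, and let $\mathcal G_t=\sigma(X_i:i<t)$. We have $\mathbb E[I_{t+j}|\mathcal G_t]\le\bar q^{\min(j,|w|)}$, so $\sum_{0\le j<B}\mathbb E[I_{t+j}|\mathcal G_t]\le\kappa$.

Cut the times into consecutive blocks of length $B$, the last possibly shorter. Let $S$ be the sum of the indicators in a block starting at $t$, and put $\mathcal G=\mathcal G_{t-B}$. Ordering the indices and conditioning successively, as in Khas'minskii (1959), gives

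$$\mathbb E[S^k|\mathcal G]\le k!\,\kappa^{k-1}\mathbb E[S|\mathcal G].$$

Thus $\mathbb E[e^{\lambda S}|\mathcal G]\le\exp\{(\lambda+2\kappa\lambda^2)\mathbb E[S|\mathcal G]\}$ for $|\lambda|\le1/(2\kappa)$. Each summand of $\mathbb E[S|\mathcal G]$ is within $n^{-10}$ of $R(w)$.

Iterate this over the even blocks and over the odd blocks, and combine the two by the Cauchy-Schwarz inequality. The result is

$$\mathbb E\,e^{\lambda(N(w)-\mu)/2}\le\exp(\kappa\lambda^2\mu+1).$$

The choices $\lambda=\pm\varepsilon/(4\kappa)$ and $\lambda=\pm1/(2\sqrt{\kappa\mu})$ give the two bounds. The statement for $N(v,x)$ follows by shifting time. □

### Proof of Theorem 3.1

Let $T_0$ be the context tree of $P$, of depth at most $k$ with $k\ge1$. Let the transition probabilities lie in $[\delta,1-\delta]$. By minimality, sibling leaves of $T_0$ have different transition probabilities.

(i) Each block of $k$ symbols ends in a given leaf with conditional probability at least $\delta^k$. So, outside an exponentially small probability, all leaf counts are at least $c_0n$ for some $c_0>0$.

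Suppose that $G(K)$ also holds and that $K\le cn$ with $c$ small. By (6.2), Lemma 6.1(iii) applies. It places every fitted probability on the correct side of $1/2$, so the excess loss is zero. Lemma 6.1(ii) gives the assertion, after decreasing $c$ if necessary.

(ii) We analyze the procedure under a nearby chain and then change the measure, in the manner of Bahadur (1960).

*Step 1: a chain with two planted contexts.* Let $1^{k_0}$ be the leaf of $T_0$ consisting of ones, possibly the empty word, and put $p=P(1|1^{k_0})$. Fix $\varepsilon>0$ smaller than one tenth of each of the following: $\delta$, all values $|P(1|s)-1/2|$ for $s\in T_0$, and all differences between transition probabilities of sibling leaves.

We will choose a large integer $J$ and then a large constant $A$. Constants implicit in $\asymp$ depend on neither. Choose $L$ such that

$$m:=np^L\in[AK_0,AK_0/p).$$

Then $L\asymp\log n$. Form $T'$ from $T_0$ by replacing $1^{k_0}$ with the leaves $01^j$, $k_0\le j\le L$, and $1^{L+1}$. Let $P'$ have the transition probabilities of $P$, except that

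$$P'(1|01^{L})=P'(1|01^{L-J})=1-p.$$

Put $e_s=\varepsilon p^{(L-j)/2}$ for $s=01^j$, $k_0\le j\le L$, and $e_s=\varepsilon$ for the other leaves. Let $\mathcal R$ be the set of chains $R$ carried by $T'$ with $|R(1|s)-P'(1|s)|\le e_s$ for all $s\in T'$.

We have $R(01^{j+1})=R(01^j)R(1|01^j)$ and $R(1^{L+1})=R(01^{L+1})/R(0|1^{L+1})$. The sum of the $e_s$ is bounded. Hence, uniformly on $\mathcal R$,

$$R(01^j)\asymp p^j,\qquad R(1^{L+1})\asymp p^L,\qquad R(s)\asymp1\ \text{ for the other leaves}. \tag{6.3}$$

*Step 2: samples from $R\in\mathcal R$.* Two copies of $R$ can be coupled permanently once both have emitted $k$ zeros simultaneously. So $R$ forgets in time $B=\lceil\log^2n\rceil$.

In Lemma 6.2, leaves of length at least $L/2$ have $\kappa=O(1)$ and expected count at least of order $m$. Shorter leaves have $\kappa\le B$ and expected count at least of order $\sqrt n$. For large $A$ it follows that, outside probability $n^{-2}$,

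$$\tfrac12nR(s)\le N(s)\le\tfrac32nR(s)\qquad(s\in T'). \tag{6.4}$$

Let $K\in\{K_0,2K_0\}$, and suppose that (6.4) and $G(K)$ hold. For large $A$, (6.3) gives $2\sqrt{K/N(s)}\le e_s$ for all leaves. The pairs of sibling leaves in $T'$ are pairs from $T_0$ and the pair $01^L,1^{L+1}$. By (6.2), each pair has a member with $\Delta$ at least a constant multiple of $m$, hence at least $2K_0$.

By Lemma 6.1(iii), the chain fitted at $K$ is therefore carried by $T'$ and is within $e_s$ of $R$ at each leaf. In particular, its predictor is optimal for $R$. Taking $K=2K_0$ gives

$$r_R(2K_0)=O(n^{-2}).$$

On the other hand, (6.3) and (6.4) imply $N(1^L)<K_1:=C_1m$, where $C_1$ depends only on $P$. By (6.1), every $K\ge K_1$ then gives the same prediction on $01^L$ and on $1^{L+1}$. Under $R$ these leaves have opposite optimal predictions, with margins bounded away from zero. So $r_R(K)\ge c'p^L\ge c'/n$ for some $c'>0$ and all $K\ge K_1$. We conclude that

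$$P^*\in\mathcal R\quad\Longrightarrow\quad\hat K<K_1. \tag{6.5}$$

*Step 3: an event on which tuning fails.* Let $\ell=\lceil C_2\log n\rceil>L+1$, with $C_2$ large. Let $E$ be the event that no word of length $\ell$ has $N\ge2$, and that (6.4) and $G(K_0)$ hold with $R=P'$. This event depends only on $X_{1-\ell}^n$, and $P'(E)\to1$. On $E$, Step 2 gives $P^*\in\mathcal R$, so $\hat K<K_1$ by (6.5).

Consider $v=01^{L-J}$ on $E$. Both $v$ and its sibling $1^{L-J+1}$ have counts of order $mp^{-J}$. We have $|\hat p(v)-(1-p)|\le\varepsilon$. The leaf $01^L$ accounts for a fraction $O(p^J)$ of the visits to the sibling, so

$$|\hat p(1^{L-J+1})-p|\le\varepsilon+O(p^J).$$

By (6.2), we can fix $J$ so large that $\Delta(v)\ge K_1$. Thus $v$ is kept at every $K<K_1$, and it has a strict majority for the symbol that is wrong under $P$.

A word with a strict majority has a child with the same strict majority. Starting at $v$, follow such children until reaching one that is not kept. This word has length at most $\ell$, and all pasts ending in it receive the wrong prediction of its parent. Its $P$-probability is at least $\delta^\ell$. Therefore

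$$\inf_{K<K_1}\mathcal E_P(\hat f_K)\ge n^{-C_3}\quad\text{on }E. \tag{6.6}$$

*Step 4: change of measure.* The Kullback-Leibler divergence $D$ of $P'$ from $P$ on $X_{1-\ell}^n$ satisfies

$$D\le\ell\log(1/\delta)+n\big(P'(01^L)+P'(01^{L-J})\big)d(1-p,p)=O(K_0).$$

By the data processing inequality, $D\ge P'(E)\log(1/P(E))-\log2$. Hence $P(E)\ge e^{-O(K_0)}$.

Now (6.6) gives $\mathbb E_P[\mathcal E_P(\hat f_{\hat K})]\ge n^{-C_3}P(E)$. It also gives $r_P(K)\ge n^{-C_3}P(E)$ for all $K<K_1$, and so $\mathbb E_P[r_P(\hat K)]\ge n^{-C_3}P(E)^2$. Since $K_0\ge8\log n$, both assertions follow. □

### Proof of Theorem 4.1

From now on, $B=\lceil n^{0.01}\rceil$, $\ell=\lceil10\log_2n\rceil$ and $k_n=\lceil2\log_2n\rceil$.

Two copies of a chain in $\mathcal U_n$ can be coupled to emit the same symbol with probability at least $0.998$ at each step. They stay together after $k_n$ consecutive agreements. The probability that they have not coalesced after $j$ steps is thus at most

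$$(1-n^{-0.006})^{\lfloor j/k_n\rfloor}. \tag{6.7}$$

So every chain in $\mathcal U_n$ forgets in time $B$. In Lemma 6.2 we have $\kappa\le4$ whenever $|w|\ge0.1\log_2n$. By Lemma 6.1(i), outside probability $n^{-7}$ no word of length $\ell$ has $N\ge2$.

Put $b=10^{-4}$ and $q=1/2+b$, and let $Q$ be the law of independent Bernoulli($q$) symbols. We will choose absolute constants in the following order: $\theta\in(0,b/12]$ small, then $\varepsilon$ small compared with $\theta$, then $A$ large.

*Step 1: the tree.* Every past has a suffix whose $Q$-probability lies in $[AH/n,3AH/n)$. Cover this interval by $J=\lceil\log3/\log(1+b)\rceil$ consecutive intervals of the form $[\sigma,(1+b)\sigma)$. For one of them, the set

$$V=\{v:\sigma\le Q(v)<(1+b)\sigma\}$$

satisfies $\sum_{v\in V}Q(v)\ge1/J$. Put

$$\rho=(1-q)\sigma,\qquad m=n\rho\in[AH/3,2AH],\qquad h=\frac1{200\sqrt m},\qquad\omega=\frac1{5J}.$$

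Let $T$ be the tree with internal nodes $F=\{w:Q(w)\ge\rho\}$, a tree of the kind used by Tunstall (1967). Its leaves satisfy $(1-q)\rho\le Q(s)<\rho$, so their lengths lie between $0.99\log_2n$ and $1.01\log_2n$. Define

$$M=\{w:\rho\le Q(w)<\rho/q\},\qquad M'=\{w:\rho/q\le Q(w)<\rho/(1-q)\}.$$

The leaves are $0w$ and $1w$ for $w\in M$, and $0w$ for $w\in M'$. Each of $M$ and $M'$ contains at most one suffix and at most one prefix of any word.

For $v\in V$, both $0v$ and $1v$ belong to $M$, and

$$Q(0v)<(1+b)\rho,\qquad Q(1v)\ge(1+4b)\rho. \tag{6.8}$$

Let $\mathcal D=\{00v:v\in V\}$. Choose $\mathcal V\subset\{01v:v\in V\}$ with total $Q$-probability between $\omega/30$ and $\omega/25$. This is possible because $\rho\to0$.

The leaves in $\mathcal D\cup\mathcal V$ will be nearly tied. Those in $\mathcal D$ will make large cut-offs look bad to the bootstrap. Those in $\mathcal V$ have slightly larger pruning statistics, and will cause the actual loss.

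*Step 2: the chain.* Define $P=P_n$ on words by $P(\emptyset)=1$, $P(1)=q$, $P(0)=1-q$, and recursively by

$$P(uwx)=\frac{P(uw)P(wx)}{P(w)}+(-1)^{u+x}\theta_wP(w),\qquad u,x\in\{0,1\}. \tag{6.9}$$

Here $\theta_w=\theta$ on $M'$, and $\theta_w=0$ outside $M\cup M'$. For $w\in M$,

$$\theta_w=\big(P(1|w)-\eta_w\big)\frac{P(0w)}{P(w)},\qquad \eta_w=\begin{cases}1/2+h,&0w\in\mathcal D\cup\mathcal V,\\ 1/2+b/2,&\text{otherwise}.\end{cases}$$

Summing (6.9) over $x$ gives $P(uw)$, and summing over $u$ gives $P(wx)$. So (6.9) defines a stationary law, provided that it stays positive. To check this, write it as

$$P(x|uw)=P(x|w)+(-1)^{u+x}\theta_w\frac{P(w)}{P(uw)},\qquad \frac{P(uwx)}{P(wx)}=\frac{P(uw)}{P(w)}+(-1)^{u+x}\theta_w\frac{P(w)}{P(wx)}. \tag{6.10}$$

Suppose inductively that all forward and backward conditional probabilities defined so far lie in $[1/3,2/3]$. A word $w\in F$ has no proper suffix in $M$, so $|P(1|w)-q|\le3\theta$. This gives $\theta\le\theta_w\le b$ on $M$. Each new conditional probability differs from $q$ or $1-q$ by at most one increment from $M$ and one from $M'$. It therefore lies within $b+3b+3\theta\le5b$ of $1/2$, which completes the induction.

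Formula (6.10) also shows the following.

- The context tree of $P$ is $T$, and the transition probability of each leaf differs from that of its parent by at least $\theta$.
- On $\mathcal D\cup\mathcal V$ we have $P(1|s)=1/2+h$.
- On all other leaves, and on $F$, we have $P(1|\cdot)\ge1/2+b/2$.

In particular $P\in\mathcal C_n$.

If $s=uwx$ is a leaf, then $wx\in F$, so $Q(w)\ge\rho/q$ and $\theta_w\in\{0,\theta\}$. Every proper substring of $w$ has $Q$-probability at least $\rho/q^2>\rho/(1-q)$, so its coefficient vanishes. Hence $P$ and $Q$ agree on $uw$, $wx$ and $w$, and (6.9) yields $|P(s)/Q(s)-1|\le5\theta$. Writing $m_s=nP(s)$, we obtain

$$0.49m\le m_s\le1.01m,\qquad P(\mathcal D)\ge\omega,\qquad\omega/40\le P(\mathcal V)\le\omega/20. \tag{6.11}$$

By (6.1), only the empty word is kept at $K=n$. So $r_P(n)\le\mathbb P[N(\emptyset,1)\le n/2]\le6\exp(-b^2n/(16B))$ by Lemma 6.2. This proves (i).

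*Step 3: the pilot.* Call a sample *$\gamma$-regular* if no proper extension of a leaf is kept at $8\log n$, and

$$|N(s)/m_s-1|\le\gamma,\qquad|\hat p(s)-P(1|s)|\le\gamma\qquad(s\in T).$$

Call a chain $R$ *close* if $T$ carries it and

$$|R(s)/P(s)-1|\le2\varepsilon,\qquad |R(1|s)-P(1|s)|\le2\varepsilon\qquad(s\in T).$$

Close chains belong to $\mathcal U_n$, and $|T|\le n$. Apply Lemma 6.1(ii) with $K=8\log n$ and Lemma 6.2 with $\kappa\le4$. For large $A$, a sample from $P$ is $\varepsilon$-regular, and a sample from any close chain is $4\varepsilon$-regular, each with probability $1-O(1/n)$.

On a $4\varepsilon$-regular sample, averaging over leaves gives $\hat p(w)=P(1|w)+O(\varepsilon)$ for $w\in F$. Put $K_1=(1+2b)m(1-q)d(1/2,q)$. With the constants chosen in the stated order, $K_1>H$, and every such sample has three properties.

**(R1)** Every leaf has $N\ge2$ and $\Delta\ge H$.

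**(R2)** We have $\hat p>1/2$ on $F$ and on all leaves outside $\mathcal D\cup\mathcal V$.

**(R3)** We have $\Delta<K_1$ on $\mathcal D$, and $\Delta>K_1$ on $\mathcal V$.

Indeed, (R1) follows from $\Delta(s)\ge2N(s)(\theta-O(\varepsilon))^2$, and (R2) follows from Step 2. For (R3), let $0w\in\mathcal D\cup\mathcal V$. By continuity of $d$, the ratio of $\Delta(0w)$ to $nQ(w)(1-q)d(1/2,q)$ is within $b/2$ of one when $\theta$, $\varepsilon$ and $h$ are small. Now use (6.8).

Let $\Omega$ be the event that the original sample is $\varepsilon$-regular. On $\Omega$, (R1) shows that the words kept at $K_0$ are those of $F\cup T$. Thus $P^*(1|s)=\hat p(s)$ for all leaves, and $P^*\in\mathcal U_n$. Together with the bound in $G(8\log n)$, this proves (ii).

We also need the stationary law of the pilot. We claim that

$$|nP^*(s)-N(s)|\le5\qquad(s\in T)\quad\text{on }\Omega. \tag{6.12}$$

Let $S_t$ be the leaf of the past before time $t$. For a leaf $s'$ and a symbol $x$ we have $Q(s'x)<\rho$, so $s'x$ extends a leaf. Hence $S_{t+1}$ is a function of $(S_t,X_t)$. Under $P^*$ the leaves therefore form a Markov chain, with transition matrix $\Pi$, say. Fix $s$ and put

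$$g(s')=\sum_{j\ge0}\big(\Pi^j(s',s)-P^*(s)\big).$$

We have $0\le\sum_{j<B}\Pi^j(s',s)\le4$ and $BP^*(s)\le B\,0.501^{|s|}=o(1)$. By (6.7), the terms with $j\ge B$ contribute $o(1)$. So the oscillation of $g$ is at most $5$.

Because $\Pi$ consists of the empirical transition frequencies, the observed sample satisfies

$$\sum_{t=1}^n(\Pi g)(S_t)=\sum_{t=1}^ng(S_{t+1})$$

exactly. Summing the identity $g-\Pi g=1_{\{s\}}-P^*(s)$ along the sample gives $N(s)-nP^*(s)=g(S_1)-g(S_{n+1})$. This proves (6.12). In particular, $P^*$ is close on $\Omega$.

*Step 4: the bootstrap rejects every $K\ge K_1$.* For $s\in\mathcal D\cup\mathcal V$, put

$$\xi_s=\sqrt{m_s}\,(1-2\hat p(s))\,1_\Omega,\qquad a_s=2h\sqrt{m_s}\le0.011.$$

On $\Omega$ we have $\xi_s+a_s=-2\sqrt{m_s}\,U_s/N(s)$, where

$$U_s=\sum_{t=1}^n1_{[S_t=s]}\big(X_t-P(1|s)\big).$$

This is a martingale sum with $\mathbb EU_s^2\le m_s/4$, so the $\xi_s$ are bounded in $L^2$.

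We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Ch. 3). If the increments of a martingale array are bounded by constants tending to zero, and the sum of their conditional variances tends in probability to a constant, then the sum is asymptotically centered normal with that variance.

By Lemma 6.2, $N(s)/m_s\to1$ in probability. Martingales belonging to distinct leaves never move at the same time. Applying the theorem to linear combinations gives

$$(\xi_s+a_s,\ \xi_{s'}+a_{s'})\Rightarrow\mathcal N(0,I_2)$$

along every sequence of pairs $s\ne s'$.

Consequently, let $\varphi$ be continuous with $|\varphi(x)|\le|x|$, and let $0\le u_s\le2P(s)$ be deterministic. Then

$$\sum_{s\in\mathcal D\cup\mathcal V}u_s\big(\varphi(\xi_s)-\mathbb E\varphi(Z-a_s)\big)=o_P(1). \tag{6.13}$$

For bounded $\varphi$ this follows from Chebyshev's inequality, since covariances of distinct terms tend to zero uniformly and $\max u_s\to0$. The general case follows by truncation and the $L^2$ bound.

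The same limit theorem applies to any sequence of close chains $R$ and leaves $s$ with $R(s)/P(s)\to1$ and $\sqrt{m_s}(1-2R(1|s))\to\xi\in\mathbb R$. It shows that under $R$ the majority at $s$ is $0$ with probability tending to $\Phi(\xi)$, and that ties have vanishing probability.

On $\Omega$, let $w_s$ be the bootstrap probability that the majority at $s$ is $0$, with ties counted one half. The $\xi_s$ are tight, and $P^*(s)/P(s)\to1$ in probability by (6.12). The preceding paragraph therefore gives $w_s-\Phi(\xi_s)\to0$ in probability along every sequence of leaves in $\mathcal D\cup\mathcal V$. With the $L^2$ bound,

$$\max_{s\in\mathcal D\cup\mathcal V}\mathbb E\Big[\Big|\frac{P^*(s)}{P(s)}\xi_sw_s-\xi_s\Phi(\xi_s)\Big|;\ \Omega\Big]\to0. \tag{6.14}$$

Let $\Gamma(K)$ be the error probability of the constant predictor $1$ under $P^*$, minus $\mathrm{FPE}^*(K)$. Thus $\hat K$ maximizes

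$$\Gamma(K)=\mathbb E^*\big[(1-2P^*(1|Y))\,(1-\hat f_K^*(Y))\big],$$

where $\hat f_K^*$ is fitted to a bootstrap sample and $Y$ is an independent past from $P^*$. On $\Omega$, the bootstrap sample is $4\varepsilon$-regular with conditional probability $1-O(1/n)$. Put $u_s=P(s)\sqrt{m/m_s}$, which lies in $[0.99P(s),1.5P(s)]$.

At $K_0$, properties (R1) and (R2) of the bootstrap sample give

$$\sqrt m\,\Gamma(K_0)=\sum_{s\in\mathcal D\cup\mathcal V}u_s\frac{P^*(s)}{P(s)}\xi_sw_s+o(1)=\sum_{s\in\mathcal D\cup\mathcal V}u_s\psi(a_s)+o_P(1),$$

using (6.13) and (6.14). The function $x\Phi(x)$ has Lipschitz constant less than $2$, so $\psi(a_s)\ge1/4$ by (4.1). By (6.11), $\sqrt m\,\Gamma(K_0)\ge\omega/5$ with probability tending to one.

At any $K\ge K_1$, a $4\varepsilon$-regular bootstrap sample keeps no leaf of $\mathcal D$, by (R3). By (R2), it then predicts $1$ everywhere outside $\mathcal V$. Hence

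$$\sqrt m\sup_{K\ge K_1}\Gamma(K)\le2\sum_{s\in\mathcal V}P(s)|\xi_s|+o(1).$$

Since $\mathbb E|Z-a_s|\le0.9$, (6.11) and (6.13) bound the right side by $\omega/10$ with probability tending to one. We have shown that, with probability tending to one,

$$r_{P^*}(K)\ge r_{P^*}(K_0)+\frac{\omega}{10\sqrt m}\qquad\text{for all }K\ge K_1. \tag{6.15}$$

*Step 5: every $K<K_1$ has large loss.* On $\Omega$, all leaves of $\mathcal V$ are kept at such cut-offs. For small $K$ the algorithm also keeps extensions of these leaves. We show that this cannot repair the predictions.

For $s\in\mathcal V$, the *table* of $s$ is the array of counts $N(v,x)$, where $v$ extends $s$ and $|v|=\ell$. Apply Definition 2.1 to this table, treating $s$ as the root and using only words of length at most $\ell$. Let $f$ be the resulting predictor, with $f=1/2$ for an empty table. Put

$$W_K(s)=\mathbb E_Y[\,1-f(Y)\mid Y\text{ ends in }s\,],\qquad Y\sim P.$$

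Exchanging $N(v,0)$ with $N(v,1)$ for all $v$ leaves every $\Delta$ unchanged, and turns $W_K(s)$ into $1-W_K(s)$.

Let $\pi(s)=P(s)/P(\mathcal V)$ and $\bar W_K=\sum_{s\in\mathcal V}\pi(s)W_K(s)$. If $\Omega$ holds and no word of length $\ell$ has $N\ge2$, then

$$\mathcal E_P(\hat f_K)\ge2h\,P(\mathcal V)\,\bar W_K\qquad\text{for all }K<K_1. \tag{6.16}$$

To use the symmetry, we approximate the tables by Poisson tables, combining blocking with the argument of Le Cam (1960). Divide the times into blocks of length $\lfloor\sqrt n\rfloor$ separated by gaps of length $B$. Let $n'$ be the number of times in complete blocks, so that $n-n'=O(B\sqrt n)$.

For distinct $s,s'\in\mathcal V$, let $\tau(s,s')$ be the total variation distance between the joint law of their tables and the law of independent Poisson entries with means $n'P(vx)$. We claim that

$$\sum_{s\ne s'}\pi(s)\pi(s')\tau(s,s')\le n^{-1/3}. \tag{6.17}$$

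A visit to $s$ or $s'$ outside the complete blocks has probability $O(B\sqrt n\rho)=n^{-0.49+o(1)}$. Because $P$ forgets in time $B$ and $\ell\le B/2$, the contributions of the blocks can be replaced by independent copies at a cost of at most $n^{-9}$.

Consider one block. Let $\nu$ be its number of visits to $s$ or $s'$, let $\lambda_z$ be the expected count in entry $z$, and put $\lambda=\sum_z\lambda_z$. The probability of exactly one visit, falling in entry $z$, equals $\lambda_z-e_z$, where $e_z\ge0$ and

$$\sum_ze_z=\mathbb E[\nu;\nu\ge2]\le\mathbb E[\nu(\nu-1)].$$

Also $\mathbb P[\nu\ge2]\le\mathbb E[\nu(\nu-1)]$. The same statements hold for independent Poisson entries with means $\lambda_z$, where the factorial moment is $\lambda^2$. So the two laws are within $2(\mathbb E[\nu(\nu-1)]+\lambda^2)$ in total variation. Summed over the blocks, the terms $\lambda^2$ contribute $n^{-1/2+o(1)}$.

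For the factorial moments, draw $s$ and $s'$ independently from $\pi$, and write $\pi_{\max}=\max_s\pi(s)=n^{-1+o(1)}$. For $t\ne t'$, Lemma 6.1(i) gives $\mathbb P[S_t=S_{t'}]\le n^{-0.98}$. The probability that both $S_t$ and $S_{t'}$ belong to $\{s,s'\}$ is therefore at most

$$2\pi_{\max}^2+2\pi_{\max}\,n^{-0.98}\le n^{-1.97}.$$

At most $n^{3/2}$ ordered pairs of times share a block. The factorial moments thus contribute $O(n^{-0.47})$ on average, and (6.17) follows.

Now consider the Poisson table of $s$. Given the totals $N(v)$, the following symbols are independent Bernoulli($1/2+h$) variables. If they were fair, the exchange symmetry would give $\mathbb EW_K(s)=1/2$ for every $K$. The Kullback-Leibler divergence from this fair version is

$$n'P(s)\,d(1/2+h,1/2)\le4h^2m_s\le2\cdot10^{-4}.$$

By Pinsker's inequality, the Poisson mean $\mu_K(s)$ of $W_K(s)$ is at least $0.49$.

Poisson tables of distinct leaves are independent. Expanding the square and using (6.17), we find for each fixed $K$ that

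$$\mathbb E\Big(\bar W_K-\sum_s\pi(s)\mu_K(s)\Big)^2\le\pi_{\max}+2n^{-1/3}.$$

Hence $\mathbb P[\bar W_K<1/3]=O(n^{-1/3})$, with a constant not depending on $K$.

On $\Omega$, each $\Delta$ computed from these tables is determined by four integers in $[0,2m]$. It therefore belongs to a deterministic set of at most $(2m+1)^4=n^{o(1)}$ numbers. Rounding $K$ up to the nearest element of this set, or to $\infty$, changes no $W_K(s)$. A union bound gives $\inf_K\bar W_K\ge1/3$ with probability tending to one. By (6.11) and (6.16),

$$\mathbb P\Big[\inf_{K<K_1}\mathcal E_P(\hat f_K)\ge h\omega/60\Big]\to1. \tag{6.18}$$

In particular, $r_P(K)\ge h\omega/120$ for all $K<K_1$. Since $m\le2AH$, (6.15) and (6.18) prove (iii). □

### Proof of Theorem 4.2

For each past, let $w$ be its shortest suffix with $nP(w)\le H/2$. These words form a tree and satisfy $nP(w)\ge H/6$. Their lengths exceed $0.1\log_2n$, so Lemma 6.2 gives $\mathbb P[N(w)\ge H]\le6e^{-H/128}$. The pasts whose word has $N(w)\ge H$ therefore contribute at most this amount to the expected supremum.

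For every other past and every $K\ge H$, (6.1) shows that the longest kept suffix $v$ is a suffix of $w$. Hence $nP(v)\ge H/6$. A loss can occur only if $N(v,1)\le N(v,0)$. In that case, the total loss on pasts ending in $v$ is at most

$$P(v1)-P(v0)\le\frac1n\sum_x|N(v,x)-nP(vx)|. \tag{6.19}$$

This bound does not involve $K$. By Lemma 6.2, its expectation is at most $CP(v)\sqrt{\kappa_v/(nP(v))}$, where $\kappa_v=4$ if $|v|\ge0.1\log_2n$ and $\kappa_v=B$ otherwise. Summing over $v$ gives at most

$$C\,\mathbb E_Y\sum_{\substack{v\text{ suffix of }Y\\ nP(v)\ge H/6}}\sqrt{\frac{\kappa_v}{nP(v)}}.$$

Along any past, each further symbol multiplies $P(v)$ by at most $2/3$. The long suffixes thus contribute $O(H^{-1/2})$. The short ones have $nP(v)\ge n^{0.89}$ and contribute $O(n^{-0.44}\log n)$. This proves the first assertion.

At $K=n$ only the empty word is kept. Then (6.19) gives $r_P(n)=O(\sqrt{B/n})$, which proves the second. □

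*Proof of Corollary 4.1.* For the upper bounds, use Theorem 4.2 with $H=K_{\min}$. For the lower bounds, use Theorem 4.1(iii) and (6.18) with $H=K_0$, noting that $K_0<K_1$. □

*Verification of Remark 4.2.* Outside probability $n^{-7}$, the first half of the sample yields at most $n\ell+1$ distinct predictors, each depending on at most $\ell$ symbols. Condition on that half, and cut the last quarter into blocks of length $B$.

Given the past up to $B$ steps before a block, the expected number of errors of a predictor in that block is within $Bn^{-10}$ of its stationary value. Apply Azuma's inequality to the even and odd blocks, and take a union bound over the predictors. Outside probability $O(1/n)$, all empirical error rates are within $O(\sqrt{B\log n/n})=O(n^{-0.49})$ of the true ones. The assertion follows. □

## References

[1] Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. Sankhyā **22** 229-252.

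[2] Belloni, A. and Oliveira, R.I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

[3] Bühlmann, P. (2000). Model selection for variable length Markov chains and tuning the context algorithm. Ann. Inst. Statist. Math. **52** 287-315.

[4] Bühlmann, P. and Wyner, A.J. (1999). Variable length Markov chains. Ann. Statist. **27** 480-513.

[5] Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. J. Amer. Statist. Assoc. **99** 619-632.

[6] Garivier, A. and Leonardi, F. (2011). Context tree selection: a unifying view. Stochastic Process. Appl. **121** 2488-2506.

[7] Garivier, A. and Lerasle, M. (2011). Oracle approach and slope heuristic in context tree estimation. arXiv:1111.2191.

[8] Garnier, R., Langhendries, R. and Rynkiewicz, J. (2023). Hold-out estimates of prediction models for Markov processes. Statistics **57**.

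[9] Hall, P. and Heyde, C.C. (1980). Martingale Limit Theory and Its Application. Academic Press.

[10] Hall, P., Marron, J.S. and Park, B.U. (1992). Smoothed cross-validation. Probab. Theory Related Fields **92** 1-20.

[11] Hernández, N. and Duarte, A. (2020). SeqROCTM: a Matlab toolbox for the analysis of sequence of random objects driven by context tree models. arXiv:2009.06371.

[12] Khas'minskii, R.Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory Probab. Appl. **4** 309-318.

[13] Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. Pacific J. Math. **10** 1181-1197.

[14] Leeb, H. and Pötscher, B.M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? Ann. Statist. **34** 2554-2591.

[15] Rissanen, J. (1983). A universal data compression system. IEEE Trans. Inform. Theory **IT-29** 656-664.

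[16] Tibshirani, R.J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? J. Amer. Statist. Assoc. **114** 697-712.

[17] Tunstall, B.P. (1967). Synthesis of Noiseless Compression Codes. Ph.D. thesis, Georgia Institute of Technology.
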